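# Freezing a planar or axisymmetric Vlasov–Poisson plasma for all time by a bounded magnetic field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the multi-species Vlasov–Poisson system controlled by an external magnetic field, in the usual model that neglects induction. The plasma has three velocity components and is either planar (one or two space variables) or three-dimensional, axisymmetric and supported away from the axis. We construct one bounded smooth signal $b(t)$, independent of the initial datum, with the following property. For every smooth compactly supported datum and every sufficiently large $K$, the field $Kb(Kt)$ keeps each particle within distance $O(1/K)$ of its initial position for all $t\ge0$. In particular, a bounded field confines the plasma forever, without feedback and without any smallness or stability assumption. In the planar case the field is spatially uniform. The result also holds with two velocity components if the charge-to-mass ratios are odd multiples of a common number. The proof is a superlinear iteration in which approximate velocity reversals produce approximate time reversals, and these produce better velocity reversals.

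**Key words.** Vlasov–Poisson system, magnetic confinement, multi-species plasma, open-loop control, time reversal.

**AMS subject classifications.** 35Q83, 82D10, 93C20, 93B27.

## 1. Introduction

In a fusion device, a hot plasma has to be held away from the wall by magnetic fields of finite strength. Bartsch, Knopf, Scheurer & Weber [3] treat this task as an optimal control problem for a two-species Vlasov–Poisson plasma, and they compute fields that confine it during a short time interval. In this paper we ask whether a bounded field can confine a general plasma for *all* time.

We consider $S$ species with charges $q_\alpha$ and charge-to-mass ratios $\kappa_\alpha\neq0$. Their distribution functions $f^\alpha(t,x,v)$, with $x\in\mathcal O\subset\mathbb R^{d_x}$ and $v\in\mathbb R^{d_v}$, satisfy

$$
\partial_tf^\alpha+v\cdot\partial_xf^\alpha+\big(g+\kappa_\alpha(E_f+v\times B)\big)\cdot\partial_vf^\alpha=0,\qquad f^\alpha|_{t=0}=\mathring f^\alpha. \tag{1.1}
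$$

Short vectors are completed by zeros. The field $E_f$ is the Coulomb field of $\rho_f=\sum_\alpha q_\alpha\int f^\alpha\,dv$, and $B$ is the control. We treat three geometries.

* **(P) Planar plasma.** Here $d_x\in\{1,2\}$, $d_v=3$, $\mathcal O=\mathbb R^{d_x}$ and $g=0$. We have $E_f=\int_{-\infty}^x\rho_f$ if $d_x=1$, and $E_f=\frac{x}{2\pi|x|^2}*\rho_f$ if $d_x=2$.
* **(T) Toroidal plasma.** This is the full three-dimensional system for axisymmetric data supported away from the axis. Here $x_1$ is the axial and $x_2$ the radial coordinate, $\mathcal O=\{x_2>0\}$ and $d_v=3$. Vectors are written in the frame $e_1,e_2,e_3$ of axial, radial and azimuthal unit vectors. The field $E_f$ is the three-dimensional Coulomb field, and $g=(v_3/x_2)(0,v_3,-v_2)$.
* **(R) Reduced planar plasma.** This is (P) with $d_v=2$ and $B$ parallel to $e_3$. In this case only, we assume that all $\kappa_\alpha$ are odd integer multiples of one number $\kappa_*$.

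Magnetic confinement has been studied from several directions. Caprino, Cavallaro & Marchioro [7] confine a Vlasov–Poisson plasma for all time by a field that is infinite at the wall. Nguyen, Nguyen & Strauss [19] do so for a Vlasov–Maxwell model. For such models, Zhang [21] uses a finite field on a bounded time interval, and Jang, Strain & Wong [13] truncate a singular potential at a level that increases with time. Confined steady states were constructed, e.g., by Belyaeva, Gebhard & Skubachevskii [4] and by Knopf & Weber [16], who also prove energy–Casimir stability. For general data with $(d_x,d_v)=(2,3)$, the bound in [16] on the velocity support grows like $t^{2+\epsilon}$. Optimal magnetic control on finite horizons is studied by Knopf [15], in [3], and by Albi, Dimarco, Ferrarese & Pareschi [1]. The controllability results of Glass & Han-Kwan [10] use sources of particles as the control. To our knowledge, confinement of general data for all time by a bounded field was not known in any of the above geometries.

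In the present work we prove such a result (Theorem 5.1). Given $m\in\mathbb N$ and the $\kappa_\alpha$, we construct a smooth signal $b$ that is bounded together with its first $m$ derivatives. For every datum in $C_c^\infty(\mathcal O\times\mathbb R^{d_v})$ and all large $K$, the particle trajectories under the field $B(t)=Kb(Kt)$ satisfy

$$
\sup_{t\ge0}\Big(|X(t)-X(0)|+\big|\,|V(t)|-|V(0)|\,\big|\Big)\le \frac CK .
$$

Up to a known rotation of the velocities, the whole distribution function stays $O(1/K)$-close to the datum. One and the same field works for all data in a bounded set with common compact support. Hence no measurement of the plasma is needed.

The starting point is that rotating all velocities by $\pi$ about $e_3$ reverses the direction of time. A bounded field needs a positive time for this half-turn and therefore makes an error, and such errors may accumulate forever. We prove two statements that feed into each other. First, an approximate half-turn allows us to imitate the backward evolution, with an error much smaller than that of the half-turn. Second, if the backward evolution is available, then a slow half-turn can be performed with very high accuracy and without a stronger field. Iterating gives half-turns whose errors are summable.

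Reversing a motion by pulses goes back to Hahn's spin echo [11]. Recursive correction of pulse errors is used in quantum control, see Khodjasteh, Lidar & Viola [14]. Sardharwalla, Cubitt, Harrow & Linden [20] and Bouland & Giurgica-Tiron [5] obtain approximate inverses from words close to the identity, as we do in Lemma 4.5. These works concern linear unitary dynamics. The decay of iterated commutators of maps near the identity is the classical Zassenhaus argument, see Ghys [9]. Lemma 2.3 is in the spirit of Lafferriere & Sussmann [17], and Lemma 2.2 uses the polynomial argument of Li & Khaneja [18]. Our contribution is an iteration that converges at a fixed field strength for a nonlinear equation whose expansions lose derivatives. The two-norm estimate (F2) below compensates for this loss.

The result has limitations. As in [3, 15], the electric field induced by $\partial_tB$ is not part of the model. The signal must be applied exactly, and we claim no robustness with respect to errors in $b$ or $\kappa_\alpha$. Three-dimensional plasmas without symmetry are not covered, because their time reversal $v\mapsto-v$ is not a rotation.

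This paper is organized as follows. Section 2 collects notation and auxiliary results. In Section 3 we write (1.1) as a differential equation in a Hilbert space and estimate its right-hand side. The control is constructed in Section 4, and the confinement theorem is proved in Section 5.

## 2. Notation and preliminaries

We write $z=(x,v)$. Let the data be smooth and supported in a compact set $Z_0\subset\mathcal O\times\mathbb R^{d_v}$. We choose an open ball $Z\supset Z_0$ with closure in $\mathcal O\times\mathbb R^{d_v}$, and $\chi\in C_c^\infty(Z)$ with $\chi=1$ on $Z_0$. We abbreviate $H^j=H^j(Z)$, also for vectors and tuples. Since $d_x+d_v\le5$, we have $H^j\subset C^{j-3}(\overline Z)$.

A *configuration* is a tuple $y=(y^\alpha)_\alpha$ of maps $y^\alpha=(X^\alpha,V^\alpha):Z\to\mathbb R^{d_x+d_v}$. Let $\iota$ be the configuration with $\iota^\alpha(z)=z$. We multiply the $H^j$-norms $\|\cdot\|_j$ by a common factor such that $\|\iota\|_j=1$ for $j\ge1$.

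The group $G=SO(d_v)^S$ acts by $(Ry)^\alpha=(X^\alpha,R^\alpha V^\alpha)$, isometrically in every $H^j$. Let $J\in G$ be the *half-turn*, which changes the signs of $v_1$ and $v_2$ for every species. We set

$$
(L(b)y)^\alpha=(0,\kappa_\alpha V^\alpha\times b),\qquad b\in\mathfrak b,
$$

where $\mathfrak b=\operatorname{span}\{e_1,e_3\}$ in cases (P) and (T), and $\mathfrak b=\mathbb Re_3$ in case (R).

We call $y$ *regular* if $\|y-R\iota\|_5<2r_*$ for some $R\in G$. Here $r_*\in(0,1]$ is fixed so small that then $|Dy^\alpha-D(R\iota)^\alpha|\le\frac12$, and that all $y^\alpha(Z)$ lie in a fixed product of balls $Z'=\mathcal O'\times\mathcal V'$ with $\overline{\mathcal O'}\subset\mathcal O$. In particular, the $y^\alpha$ are embeddings.

Let $y$ be regular and let $u=(u^\alpha)$ be supported in $\operatorname{supp}\chi$. We extend $u^\alpha\circ(y^\alpha)^{-1}$ by zero and denote by $\mathcal E_yu$ the Coulomb field of $\sum_\alpha q_\alpha\int u^\alpha\circ(y^\alpha)^{-1}\,dv$. We also put

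$$
Q_yu=\big(\kappa_\alpha(\mathcal E_yu)\circ X^\alpha\big)_\alpha .
$$

**Lemma 2.1** (Products and compositions). *Let $k\ge6$, $0\le i\le k$ and $5\le j\le k$. Suppose that the segment from $y$ to $\bar y$ consists of regular configurations with $H^k$-norm at most $3$, and let $d=\|y-\bar y\|_5$. The following holds with constants independent of $y$ and $\bar y$.*

*(a) $\|uw\|_i\lesssim\|u\|_{L^\infty}\|w\|_i+\|u\|_i\|w\|_{L^\infty}$.*

*(b) Composition with $y^\alpha$ is bounded from $H^i(Z')$ to $H^i$. Composition with $(y^\alpha)^{-1}$ is bounded in $H^i$ on functions supported in $\operatorname{supp}\chi$. Both operators are strongly continuous in $y\in H^k$. Moreover,*

$$
\|\mathcal E_yu\|_{H^{i+1}(\mathcal O')}\lesssim\|u\|_i,\qquad \|Q_yu\|_j\lesssim\|u\|_{j-1}. \tag{2.1}
$$

*(c) We have*

$$
\|u\circ y^\alpha-u\circ\bar y^\alpha\|_j\lesssim d\,\|u\|_{H^{j+1}(Z')}+\|u\|_{H^5(Z')}\|y-\bar y\|_j, \tag{2.2}
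$$

$$
\|(\mathcal E_y-\mathcal E_{\bar y})u\|_{H^j(\mathcal O')}\lesssim d\,\|u\|_j+\|u\|_5\|y-\bar y\|_{j-1}, \tag{2.3}
$$

$$
\|(Q_y-Q_{\bar y})u\|_j\lesssim d\,\|u\|_j+\|u\|_5\|y-\bar y\|_j. \tag{2.4}
$$

*Proof.* Part (a) and the statements on composition are standard, see [2, 6, 12]. Integration over $\mathcal V'$ is bounded in $H^i$, and the Coulomb field gains one derivative by interior elliptic regularity. In case (T) we use here that $\mathcal O'$ stays away from the axis. This gives (2.1).

For (c), let $y_\tau=\bar y+\tau(y-\bar y)$. Omitting $\alpha$, we have

$$
\partial_\tau(u\circ y_\tau)=(\nabla u\circ y_\tau)\cdot(y-\bar y),\qquad
\partial_\tau(u\circ y_\tau^{-1})=-\big(\nabla u\cdot(Dy_\tau)^{-1}(y-\bar y)\big)\circ y_\tau^{-1}. \tag{2.5}
$$

Using (a) and (b), we estimate the first expression in $H^j$ and the second one in $H^{j-1}$. This yields (2.2) and (2.3), and (2.4) follows from (2.1)–(2.3). ∎

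The next two lemmas do not involve the plasma.

**Lemma 2.2** (A simultaneous half-turn). *There are finitely many $\theta_i\in\mathbb R$ and $a_i\in\{e_1,e_3\}\cap\mathfrak b$ such that $J=\prod_i\exp(\theta_iL(a_i))$.*

*Proof.* In case (R), $J=\exp(\pi L(e_3)/\kappa_*)$. Otherwise let $A_iv=v\times e_i$, so that $L(e_i)=(\kappa_\alpha A_i)_\alpha$. Since $[A_1,[A_1,A_3]]=-A_3$, the Lie algebra generated by $L(e_1)$ and $L(e_3)$ contains $(\varpi(\kappa_\alpha)A_3)_\alpha$ for every odd polynomial $\varpi$. We choose $\varpi$ with $\varpi(|\kappa_\alpha|)=\pi$ for all $\alpha$. Then the exponential of this element is $J$. Finally, the group generated by the two one-parameter groups is the connected Lie subgroup belonging to this Lie algebra. ∎

A *basic path* is a path in $\mathbb R^2$ with velocity $(1,\psi(t))$, $t\in[0,T]$, where $T>0$ and $\psi\in C_c^\infty((0,T))$.

**Lemma 2.3** (A template path). *For every $N\in\mathbb N$ there is a finite concatenation $\gamma=(\gamma^0,\gamma^1)$ of basic paths and reversed basic paths whose iterated integrals of order at most $N$ equal those of the segment from $(0,0)$ to $(0,1)$.*

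*Proof.* The collections of iterated integrals up to order $N$ form the free nilpotent Lie group of step $N$ on two generators [8, Chapter 7]. Concatenation is the product, reversal is the inverse, and the increment of a path is the projection onto the abelianization $\mathbb R^2$. The increments of basic paths fill $(0,\infty)\times\mathbb R$ and thus generate $\mathbb R^2$. A subgroup of a nilpotent group that maps onto the abelianization is the whole group. ∎

## 3. Analysis of the state equation

### 3.1. Lagrangian formulation and reversibility

For regular $y$, we define

$$
F_0(y)^\alpha=\big((V_1^\alpha,\dots,V^\alpha_{d_x}),\ g\circ y^\alpha+(Q_y\mathring f)^\alpha\big),\qquad F=F_0/K,\quad K\ge1.
$$

We study the equation

$$
\dot y=F(y)+L(b(t))\,y. \tag{3.1}
$$

Suppose that $y\in C^1([0,\infty);H^k)$, $k\ge 6$, is a solution with regular values and $y(0)=\iota$. Set

$$
f^\alpha(t)=\mathring f^\alpha\circ y^\alpha(Kt)^{-1}. \tag{3.2}
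$$

Then the curves $t\mapsto y^\alpha(Kt)(z)$ are characteristics of (1.1) with $B(t)=Kb(Kt)$. Hence $f$ is a *classical solution*, by which we mean a $C^1$ solution whose support is compact in $\mathcal O\times\mathbb R^{d_v}$, locally uniformly in time. Such solutions are unique by the usual $L^2$ Gronwall estimate, cf. [3, Section 3.1].

The velocity integral in $\mathcal E_y$ is invariant under rotations. Moreover, the electric field has no third component, and $g(x,Jv)=-Jg(x,v)$. Therefore,

$$
F(Jy)=-JF(y),\qquad JL(b)J=L(Jb), \tag{3.3}
$$

where $Jb=(-b_1,-b_2,b_3)$.

### 3.2. Estimates in two norms

For fixed $k$, let $\mathcal B_R(r)$ be the open $H^k$-ball of radius $r$ around $R\iota$, and let $\mathcal U(r)=\bigcup_{R\in G}\mathcal B_R(r)$. For $\lambda\in(0,1]$ we set

$$
|h|_\lambda=\|h\|_5+\lambda\|h\|_k ,
$$

and we use the same symbol for the operator norm.

For a unit vector $a\in\mathfrak b$, let $Y_0(y)=F(y)$ and $Y_1(y)=L(a)y$. For $I=(i_1,\dots,i_n)\in\{0,1\}^n$, we define recursively $\varphi_\emptyset(y)=y$ and $\varphi_I=\varphi_{(i_2,\dots,i_n)}'Y_{i_1}$. Primes denote Fréchet derivatives.

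**Proposition 3.1** (Properties of the vector field). *For every $N$ there is $k_0\ge6$ such that for each $k\ge k_0$ there is $C_0>0$ with the following property. The map $F:\mathcal U(r_*)\to H^k$ is of class $C^1$. With $\varepsilon=C_0/K$, we have for all $y,\bar y\in\mathcal U(r_*)$ and $\lambda\in(0,1]$:*

* **(F1)** $\|F(y)\|_k\le\varepsilon$, $\ \|F(y)-F(\bar y)\|_k\le\varepsilon\|y-\bar y\|_k$, $\ |F'(y)|_\lambda\le\varepsilon$.
* **(F2)** $|F'(y)-F'(\bar y)|_\lambda\le\varepsilon\,(\|y-\bar y\|_5+\lambda)$.
* **(F3)** *If $I$ has length at most $N+1$, then $\varphi_I\in C^1(\mathcal U(r_*);H^5)$. If in addition $I$ contains a zero, then $\|\varphi_I(y)\|_5\le\varepsilon$.*

*The constant $C_0$ depends on $\mathring f$ only through $Z_0$ and a bound on finitely many derivatives.*

*Proof.* It suffices to prove the estimates for $F_0$, with some constant in place of $\varepsilon$.

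*Step 1: Smoothness with loss of derivatives.* Composition and inversion are of class $C^i$ at the cost of $i$ derivatives [12]. Their derivatives are obtained by iterating (2.5). Hence, for all $i$ and $j$ there is $j'$ such that $F_0$ is a $C^i$ map from the regular configurations in $H^{j'}$ to $H^j$, with derivatives bounded on bounded sets. If $\varphi$ has this property, then so have $\varphi'Y_0$ and $\varphi'Y_1$. This proves (F3) if $k_0$ is large enough.

*Step 2: The first derivative.* By Lemma 2.1(b), $F_0$ is bounded and continuous in $H^k$ on the set of regular $y$ with $\|y\|_k<3$. For smooth $y$ and $h$, (2.5) gives

$$
F_0'(y)h=M_yh+\big(0,Q_y(w_y\cdot h)\big),\qquad w_y^\alpha=-(Dy^\alpha)^{-T}\nabla\mathring f^\alpha. \tag{3.4}
$$

Here $M_y^\alpha$ is the Jacobian matrix of the vector field $(v_1,\dots,v_{d_x},\,g+\kappa_\alpha\mathcal E_y\mathring f)$, composed with $y^\alpha$.

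By (2.1), $\mathcal E_y\mathring f$ is bounded in $H^{k+1}(\mathcal O')$. Thus $M_y\in H^k$ and $w_y\in H^{k-1}$ are bounded, and they depend continuously on $y\in H^k$. The operator $h\mapsto Q_y(w_y\cdot h)$ is uniformly bounded from $H^{k-1}$ to $H^k$ and strongly continuous in $y$. Since $H^k\subset H^{k-1}$ is compact, it is norm continuous in $y$ as an operator on $H^k$. By density, $F_0$ is of class $C^1$ in $H^k$ with derivative (3.4). Moreover, $\|F_0'(y)h\|_j\lesssim\|h\|_j$ for $j=5$ and $j=k$.

Let $d=\|y-\bar y\|_5$. If $d\ge r_*$, then (F1) and (F2) follow from these bounds. If $d<r_*$, then Lemma 2.1 applies to the segment from $y$ to $\bar y$, and (F1) follows. It remains to prove (F2) in this case.

*Step 3: Differences of derivatives.* We have to estimate the three terms

$$
(M_y-M_{\bar y})h,\qquad Q_y\big((w_y-w_{\bar y})\cdot h\big),\qquad (Q_y-Q_{\bar y})(w_{\bar y}\cdot h).
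$$

By (2.2) with $j=5$ and (2.3) with $j=6$, we have $\|M_y-M_{\bar y}\|_5\lesssim d$. Clearly $\|w_y-w_{\bar y}\|_4\lesssim d$. Together with (2.1) and (2.4), this bounds all three terms in $H^5$ by a multiple of $d\|h\|_5$.

In $H^k$, the first two terms are bounded by a multiple of $d\|h\|_k+\|h\|_5$, due to Lemma 2.1(a) and (2.1). For the third term, we extend $h$ to the whole space, apply Bony's paraproduct decomposition [2, Section 2.8], and multiply by $\chi$. This gives $w_{\bar y}\cdot h=u_1+u_2$ with $u_1=\chi T_{w_{\bar y}}h$ and

$$
\|u_1\|_j\lesssim\|w_{\bar y}\|_{L^\infty}\|h\|_j\quad(j=5,k),\qquad
\|u_2\|_{k-1}\lesssim\|w_{\bar y}\|_{k-1}\|h\|_5 .
$$

We apply (2.4) to $u_1$, and (2.1) to $Q_yu_2$ and $Q_{\bar y}u_2$. This yields the same bound for the third term. Altogether,

$$
|(F_0'(y)-F_0'(\bar y))h|_\lambda\lesssim d\|h\|_5+\lambda\big(d\|h\|_k+\|h\|_5\big)\le(d+\lambda)|h|_\lambda. \qquad ∎
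$$

## 4. Construction of the control

We fix $m\ge1$ and set

$$
p=m+2,\qquad N=13p .
$$

We also fix the factorization of Lemma 2.2 and the path $\gamma$ of Lemma 2.3. About $F$ we use only (3.3) and the conclusions of Proposition 3.1, with $\varepsilon\le1$. **In this section, the constants $c,C$ depend only on $m$, $\mathfrak b$ and the $\kappa_\alpha$.** In particular, they do not depend on $F$, $Z$, $k$, $r_*$ or $\lambda$.

### 4.1. Words and their properties

**Definition 4.1** (Words, controls and flips). An *arc* is a pair $\xi=(T,b)$ with $T>0$, $b\in C_c^\infty((0,T);\mathfrak b)$ and $|b^{(j)}|\le1$ for $0\le j\le m$. It acts as the map $y(0)\mapsto y(T)$ of (3.1), defined whenever the solution stays in $\mathcal U(r_*)$. The backward flow is denoted by $\xi^{-1}$.

A *word* $w$ is a finite composition, read from right to left, of arcs, inverse arcs and copies of $J$. Its *rotation* $R_w\in G$ is the map obtained for $F=0$. Its *error* is

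$$
e_w(y)=R_w^{-1}w(y)-y .
$$

A *control* is a word consisting of arcs only. A *flip* is a control $P$ with $R_P=J$.

Only controls can be realized by a magnetic field. The other words are tools for the analysis. Two words that agree after cancellations define the same map wherever both are defined.

For an arc $\xi=(T,b)$, let $\xi^*=(T,-Jb(T-\cdot))$, which is again an arc. By (3.3), if $y(t)$ solves (3.1) for $\xi$, then $Jy(T-t)$ solves it for $\xi^*$. Hence, for every control $w=\xi_n\cdots\xi_1$, the *control* $w^*=\xi_1^*\cdots\xi_n^*$ satisfies

$$
w^*=Jw^{-1}J. \tag{4.1}
$$

**Definition 4.2** (Size of a word). Let $w$ and $w^{-1}$ be defined on $\mathcal U(r)$. We say that $w$ is *$\sigma$-small on radius $r$* if $\|e_u\|_k\le\sigma$ on $\mathcal U(r)$ for $u=w^{\pm1}$. We say that $w$ has *type $(\delta,\mu,H)$ on radius $r$, with weight $\lambda$*, if

$$
|e_u(y)|_\lambda\le\delta,\qquad |e_u'(y)|_{\lambda'}\le\mu,\qquad
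|e_u'(y)-e_u'(\bar y)|_{\lambda'}\le H\big(\|y-\bar y\|_5+\lambda'\big)
$$

for $u=w^{\pm1}$, all $\lambda'\in(0,\lambda]$, and all $y,\bar y$ in a common ball $\mathcal B_R(r)$.

If $w$ contains no letter $J$, let $y(t)$ denote a whole trajectory of $w$ or $w^{-1}$ starting in $\mathcal U(r)$, and let $R(t)$ be the rotation accumulated up to time $t$. The *excursion* of $w$ is the supremum of $\|R(t)^{-1}y(t)-y(0)\|_k$ over all such trajectories and times.

A type remains valid if $\lambda$ is decreased or if $w$ is multiplied by $J$ on either side. A word of type $(\delta,\mu,H)$ is $\delta/\lambda$-small. The controls $w$ and $w^*$ have the same smallness, type and excursion. Letting $\lambda'\to0$, we see that $e_w$ is $\mu$-Lipschitz in the norm $\|\cdot\|_5$ on each ball $\mathcal B_R(r)$.

**Lemma 4.3** (Short words). *Let $w$ consist of arcs and inverse arcs of total duration $T\le1/\varepsilon$. On radius $r_*-\varepsilon T$, it has excursion at most $\varepsilon T$ and type $(2\varepsilon T,C\varepsilon T,C\varepsilon T)$ with any weight.*

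*Proof.* The function $\hat y=R(t)^{-1}y$ satisfies

$$
\frac{d\hat y}{dt}=\pm F_{R(t)}(\hat y),\qquad F_R(y)=R^{-1}F(Ry). \tag{4.2}
$$

Since $G$ acts isometrically, $F_R$ satisfies (F1) and (F2). The claim follows from Gronwall's lemma, applied to (4.2) and to its linearization. ∎

**Lemma 4.4** (Products, conjugates and commutators). *Let all factors below have the stated types on radius $r$, with a common weight $\lambda$. The conclusions hold on radius $r-\Sigma$, where $\Sigma$ is the sum of the smallness constants of all factors, counted with multiplicity.*

*(a) If $w_i$ has type $(\delta_i,\mu_i,H_i)$ and $\sum\mu_i\le1$, then $w_n\cdots w_1$ has type $(\sum\delta_i,\,2\sum\mu_i,\,8\sum H_i)$.*

*(b) Let $u$ and $w$ have types $(\delta_u,\mu_u,H)$ and $(\delta_w,\mu_w,H)$ with $\mu_u,\mu_w\le\frac14$, and let $R_w=I$. Then $uwu^{-1}$ has type*

$$
\big(C\delta_w,\ C\mu_w+CH(\delta_w+\lambda),\ CH\big).
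$$

*(c) If also $R_u=I$, then $[u,w]=uwu^{-1}w^{-1}$ has type*

$$
\big(C(\mu_u\delta_w+\mu_w\delta_u),\ C\mu_u\mu_w+CH(\delta_u+\delta_w+\lambda),\ CH\big).
$$

*Proof.* Each partial product maps a ball of radius $r-\Sigma$ into one of the balls of radius $r$. So all expressions below are defined, and the mean value inequality applies. The inverse words have the same form as the words themselves and need no separate treatment.

(a) For $w=w_n\cdots w_1$, the map $R_w^{-1}w$ is a composition of maps $\mathrm{id}+R_i^{-1}e_{w_i}(R_i\,\cdot)$ with $R_i\in G$. The displacements add up. The derivative differs from $I$ by at most $\prod(1+\mu_i)-1\le2\sum\mu_i$. Each partial composition is $\exp(1)$-Lipschitz in $\|\cdot\|_5$. A telescoping sum in the chain rule therefore gives the third bound, with constant $\exp(2)\le8$.

In (b) and (c), the third bound follows from (a).

(b) Let $\eta=u^{-1}(y)$. Then $uwu^{-1}(y)-y=u(w(\eta))-u(\eta)$, whose norm is at most $(1+\mu_u)\delta_w$. Its derivative with respect to $y$ is

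$$
\big[u'(w(\eta))\,e_w'(\eta)+u'(w(\eta))-u'(\eta)\big]\,u'(\eta)^{-1},
$$

which gives the second bound.

(c) Let $\eta=u^{-1}w^{-1}(y)$. Then

$$
[u,w](y)-y=\big(e_u(w(\eta))-e_u(\eta)\big)-\big(e_w(u(\eta))-e_w(\eta)\big).
$$

The first bracket has norm at most $\mu_u\delta_w$. Its derivative with respect to $\eta$ is

$$
e_u'(w(\eta))\,e_w'(\eta)+e_u'(w(\eta))-e_u'(\eta),
$$

whose norm is at most $\mu_u\mu_w+H(\delta_w+\lambda)$. The second bracket is symmetric, and $|\eta'(y)|_{\lambda'}\le2$. ∎

### 4.2. Reversing time by means of a flip

**Lemma 4.5** (Approximate time reversal). *For each $n\ge1$ there are absolute constants $c_n,C_n>0$ and a rule that assigns to an arc $\xi$ and a flip $P$ a control $\xi^\sharp$. This control consists of at most $C_n$ factors from $\{\xi,\xi^*,P,P^*\}$, and $\zeta=\xi\xi^\sharp$ satisfies $R_\zeta=I$.*

*Suppose that, on radius $r$ and with weight $\lambda$, the flip $P$ has type $(\delta,\mu,H)$, the arc $\xi$ has type $(\delta_\xi,\mu,H)$ for some $\delta_\xi$, and both are $\sigma$-small. Let $\nu=H(\delta+\lambda)$ and $\mu+\nu\le c_n$. Then, on radius $r-C_n\sigma$, the word $\zeta$ has type*

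$$
\big(C_n\delta(\mu^{n-1}+\nu),\ C_n(\mu^n+\nu),\ C_nH\big).
$$

*Proof.* Let $\Pi_j=P$ for even $j$ and $\Pi_j=P^*$ for odd $j$. We define controls by

$$
u_0=\xi,\qquad u_{j+1}=u_j\Pi_ju_j^*,\qquad \zeta_j=u_j\Pi_j .
$$

The leftmost factor of $\zeta=\zeta_n$ is $\xi$. We define $\xi^\sharp$ by deleting it.

The word $\omega_j=J\Pi_j$ has rotation $I$ and type $(\delta,\mu,H)$. By (4.1) and $u_j^{-1}=\Pi_j\zeta_j^{-1}$,

$$
\zeta_{j+1}=\zeta_j\,u_j^*\,\Pi_j^*=\zeta_j\,Ju_j^{-1}\Pi_j^{-1}J=[\zeta_j,\omega_j].
$$

In particular, $R_{\zeta_j}=I$ for $j\ge1$.

We write $\zeta_1=(\zeta_0\omega_0\zeta_0^{-1})\,\omega_0^{-1}$. By Lemma 4.4(a),(b), it has type $(C\delta,C(\mu+\nu),CH)$, regardless of $\delta_\xi$. By Lemma 4.4(c), the words $\zeta_j$, $j\ge1$, have types $(\delta_j,\mu_j,H_j)$ with $H\le H_j\le C^jH$ and

$$
\delta_{j+1}\le C(\mu\delta_j+\mu_j\delta),\qquad
\mu_{j+1}\le C\mu\mu_j+CH_j(\delta_j+\delta+\lambda).
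$$

Induction gives $\delta_j\le C_j\delta(\mu^{j-1}+\nu)$ and $\mu_j\le C_j(\mu^j+\nu)$. The smallness assumptions of Lemma 4.4 hold if $c_n$ is small. All words involved consist of boundedly many $\sigma$-small factors, so the total loss of radius is at most $C_n\sigma$. ∎

Thus the control $\xi^\sharp=\xi^{-1}\zeta$ imitates the backward flow $\xi^{-1}$, with an error much smaller than the error $\delta$ of the flip.

### 4.3. Rotating velocities by means of time reversal

Let $\ell>0$, $\theta\in\mathbb R$, and let $a\in\mathfrak b$ be a unit vector. To each basic piece $(T_i,\psi_i)$ of $\gamma$ we assign the pair

$$
\big(\ell T_i,\ \theta\ell^{-1}\psi_i(\cdot/\ell)\,a\big).
$$

This is an arc if $\ell\le1$ and $|\theta|\le c\,\ell^{m+1}$. To a reversed piece we assign the inverse of the corresponding arc. Performing these in the order of the pieces of $\gamma$, we obtain a word $W(\ell,\theta,a)$. After rescaling time, it is the flow of

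$$
\frac{dy}{d\tau}=\ell\,\dot\gamma^0(\tau)F(y)+\theta\,\dot\gamma^1(\tau)L(a)y. \tag{4.3}
$$

Since $\gamma$ has increment $(0,1)$, its rotation is $\exp(\theta L(a))$.

**Lemma 4.6** (Almost pure rotations). *Let $\ell\le c$ and $|\theta|\le c\,\ell^{m+1}$. On radius $r_*-C\varepsilon\ell$ and with any weight $\lambda$, the word $W=W(\ell,\theta,a)$ has type*

$$
\big(C\varepsilon(\ell^{N+1}+\lambda\ell|\theta|),\ C\varepsilon\ell(|\theta|+\lambda),\ C\big).
$$

*Proof.* We treat $W$; the proof for $W^{-1}$ uses the reversed path. The domain and the third bound are given by Lemma 4.3.

Along (4.3) we have $|R(\tau)-I|\le C|\theta|$. Since $\|y\|_k\le2$ on $\mathcal U(r_*)$, (F1) and (F2) imply

$$
\|F_{R(\tau)}(y)-F(y)\|_k\le C\varepsilon|\theta|,\qquad
|F_{R(\tau)}'(y)-F'(y)|_{\lambda'}\le C\varepsilon(|\theta|+\lambda').
$$

For $\theta=0$, the word $W$ is the flow of $F$ for total time zero, that is, the identity. We compare (4.2) and its linearization with this case. Gronwall's lemma and (F2) give

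$$
\|e_W\|_k\le C\varepsilon\ell|\theta|,\qquad |e_W'|_{\lambda'}\le C\varepsilon\ell(|\theta|+\lambda').
$$

It remains to show that $\|e_W\|_5\le C\varepsilon\ell^{N+1}$. Let $\Gamma=(\ell\gamma^0,\theta\gamma^1)$, and let $\Gamma_I$ denote its iterated integrals. By (F3), we may apply the fundamental theorem of calculus $N+1$ times in $H^5$. This gives the Chen–Fliess expansion

$$
W(y)=\sum_{|I|\le N}\Gamma_I\,\varphi_I(y)+\sum_{|I|=N+1}\ \int_{\tau_1<\dots<\tau_{N+1}}\varphi_I(y(\tau_1))\,d\Gamma^{i_1}(\tau_1)\cdots d\Gamma^{i_{N+1}}(\tau_{N+1}),
$$

where $|I|$ is the length of $I$. We subtract the same formula for $F=0$, whose left-hand side is $R_Wy$.

In the first sum, the terms whose index contains a zero vanish by Lemma 2.3, and the other terms cancel. In the second sum, the integrands whose index contains a zero are bounded by $\varepsilon$. The remaining integrand is $L(a)^{N+1}(y(\tau_1)-R(\tau_1)y)$, which is bounded by $C\varepsilon$ due to Lemma 4.3. Since $\Gamma$ has length at most $C\ell$, the claim follows. ∎

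### 4.4. The iteration

**Proposition 4.7** (Flips with summable errors). *There are $\ell_0\in(0,\frac14]$, constants $\Lambda_1,\Lambda_2\ge1$ and flips $P_0,P_1,\dots$, all depending only on $m$, $\mathfrak b$ and the $\kappa_\alpha$, with the following property. Set*

$$
\vartheta=\Lambda_1\varepsilon,\qquad \ell_{n+1}=\ell_n^{3/2},\qquad \lambda_n=\ell_n^{12p},\qquad
r_n=r_*-\Lambda_2\vartheta\Big(1+\sum_{j<n}\ell_j\Big).
$$

*If $4\Lambda_2\vartheta\le r_*$, then, on radius $r_n$, the flip $P_n$ has excursion at most $r_*-r_n$ and type*

$$
\big(\vartheta\lambda_n\ell_n,\ \ell_n,\ \ell_n^{-4p}\big)\quad\text{with weight }\lambda_n. \tag{4.4}
$$

*In particular, $P_n$ is $\vartheta\ell_n$-small.*

*Proof.* Note that $\sum\ell_j\le\frac12$, $r_n\ge r_*/2$ and $\varepsilon\le\vartheta\le1$. The constants $C$ below do not depend on $n$, $\ell_0$, $\Lambda_1$ or $\Lambda_2$. We choose first $\ell_0$ small, and then $\Lambda_1$ and $\Lambda_2$ large.

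*Step 1: The first flip.* We realize each factor in Lemma 2.2 by an arc $(T,\psi a_i)$ with $\int\psi=\theta_i$, which is possible for large $T$. Let $P_0$ be the product of these arcs. By Lemma 4.3, it has excursion at most $C\varepsilon$ and type $(C\varepsilon,C\varepsilon,C\varepsilon)$. The claim for $n=0$ follows if $\Lambda_1\ge C/(\lambda_0\ell_0)$.

*Step 2: Definition of $P_{n+1}$.* We write $\ell=\ell_n$, $\ell_+=\ell_{n+1}$ and $\lambda_+=\lambda_{n+1}$, and we set

$$
M=\lceil\ell_+^{-p}\rceil,\qquad W_i=W(\ell_+,\theta_i/M,a_i).
$$

Since $p=m+2$, Lemma 4.6 applies to $W_i$ if $\ell_0$ is small. In $W_i$ we replace every inverse arc $\xi^{-1}$ by the control $\xi^\sharp$ of Lemma 4.5, formed with the flip $P_n$ and with the parameter $8p+1$. This gives a control $W_i^\sharp$ with the same rotation as $W_i$. Hence

$$
P_{n+1}=\prod_i\,(W_i^\sharp)^M
$$

is a flip. Its definition does not involve $F$.

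*Step 3: One block.* By Lemma 4.3, for small $\ell_0$ the arcs of $W_i$ are $\vartheta\ell$-small, and the last two entries of their types are at most $\ell$. So Lemma 4.5 applies with the type (4.4), with $\sigma=\vartheta\ell$ and with $\nu\le2\ell^{8p}$. It gives $\xi^\sharp=\xi^{-1}\zeta$, where $\zeta$ has rotation $I$ and type

$$
\big(C\vartheta\ell^{20p+1},\ C\ell^{8p},\ C\ell^{-4p}\big)\quad\text{with weight }\lambda_n. \tag{4.5}
$$

We move the factors $\zeta$ to the right. Then $W_i^\sharp$ equals $W_i$ times boundedly many conjugates $u^{-1}\zeta u$, where $u$ is a partial product of $W_i$. By Lemmas 4.3 and 4.4(b), these conjugates again have a type of the form (4.5). This remains true with the smaller weight $\lambda_+$.

We now use Lemma 4.6, the inequalities $\lambda_+\le1/M$ and $\ell_+^{N+1}\le2\lambda_+\ell_+/M$, and Lemma 4.4(a). We find that $W_i^\sharp$ has type

$$
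\Big(\frac{C\varepsilon\lambda_+\ell_+}{M}+C\vartheta\ell^{20p+1},\ \ \frac{C\varepsilon\ell_+}{M}+C\ell^{8p},\ \ C\ell^{-4p}\Big)\quad\text{with weight }\lambda_+. \tag{4.6}
$$

All words in this step consist of boundedly many $\vartheta\ell$-small factors. Hence (4.6) holds on radius $r_n-C\vartheta\ell$.

*Step 4: All blocks.* The flip $P_{n+1}$ consists of at most $CM$ blocks, and $M\le2\ell^{-3p/2}$. Note that $\lambda_+\ell_+=\ell^{18p+3/2}$ and $\ell_+^{-4p}=\ell^{-6p}$. The sums of the three entries of (4.6) over all blocks, multiplied by $1$, $2$ and $8$ respectively, are therefore at most

$$
\big(C\varepsilon+C\vartheta\ell^{(p-1)/2}\big)\lambda_+\ell_+,\qquad
C\varepsilon\ell_++C\ell^{13p/2},\qquad
C\ell^{p/2}\,\ell_+^{-4p}.
$$

For small $\ell_0$ and large $\Lambda_1$, these are bounded by $\vartheta\lambda_+\ell_+$, $\ell_+$ and $\ell_+^{-4p}$. The first bound also shows that the smallness constants of the blocks sum to at most $\vartheta\ell_+$. Lemma 4.4(a) now proves (4.4) for $P_{n+1}$ on radius $r_n-C\vartheta\ell$. This radius is at least $r_{n+1}$ if $\Lambda_2$ is large.

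*Step 5: The excursion.* At any time, a trajectory of $P_{n+1}^{\pm1}$ has completed some blocks and boundedly many factors of the current block. In the rotating frame, the completed blocks contribute a displacement of at most $\vartheta\ell_+$, and the completed factors at most $C\vartheta\ell$. Up to inversion, the current factor is a short arc, $P_n$ or $P_n^*$, so it contributes at most $r_*-r_n$. The total is at most $r_*-r_{n+1}$ if $\Lambda_2$ is large. ∎

## 5. Confinement for all time

For a signal $b$, let $R^\alpha(t)\in SO(d_v)$ be the flow of $\dot v=\kappa_\alpha v\times b(t)$. We denote by $(X^\alpha,V^\alpha)(t,z)$ the characteristic of (1.1) that starts at $z=(x,v)$.

**Theorem 5.1** (Freezing by a bounded field). *Consider geometry (P) or (T) with arbitrary $\kappa_\alpha\ne0$, or geometry (R) with all $\kappa_\alpha$ odd multiples of a common number. Let $m\ge1$. There is a signal $b\in C^\infty([0,\infty);\mathfrak b)$, depending only on $m$, $\mathfrak b$ and the $\kappa_\alpha$, with*

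$$
\sup_{t\ge0}|b^{(i)}(t)|\le1\qquad(0\le i\le m)
$$

*and with the following property.*

*Let $j\in\mathbb N_0$, and let $\mathring f$ be smooth and supported in a compact set $Z_0\subset\mathcal O\times\mathbb R^{d_v}$. There are $K_0,C>0$ such that, for every $K\ge K_0$, system (1.1) with $B(t)=Kb(Kt)$ has a unique global classical solution. For all $t\ge0$ and all $\alpha$, it satisfies*

$$
\sup_{z\in Z_0}\Big(|X^\alpha(t,z)-x|+|V^\alpha(t,z)-R^\alpha(Kt)v|\Big)\le\frac CK, \tag{5.1}
$$

$$
\big\|f^\alpha\big(t,\cdot\,,R^\alpha(Kt)\,\cdot\big)-\mathring f^\alpha\big\|_{C^j}+\|\rho_f(t)-\rho_{\mathring f}\|_{C^j}\le\frac CK. \tag{5.2}
$$

*The constants $K_0$ and $C$ depend on $\mathring f$ only through $Z_0$ and a bound on finitely many derivatives, whose number is determined by $m$ and $j$.*

*Proof.* Let $b$ be the signal obtained by performing the flips $P_0,P_1,P_2,\dots$ of Proposition 4.7 one after the other. Since $|b|\le1$, each flip lasts at least $\pi/|\kappa_1|$. Hence $b$ is defined on $[0,\infty)$ and is a locally finite concatenation of arcs. It is therefore smooth and satisfies the asserted bounds.

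Given $\mathring f$ and $j$, we apply Proposition 3.1 with $N=13p$ and $k=\max\{k_0,j+4\}$. We choose $K_0\ge1$ such that $\varepsilon=C_0/K$ satisfies $4\Lambda_1\Lambda_2\varepsilon\le r_*$ for $K\ge K_0$.

Let $y$ solve (3.1) with $y(0)=\iota$, and let $\hat y(t)=R(t)^{-1}y(t)$. Suppose that $y$ exists until the time $t_n$ at which $P_n$ begins, and that

$$
\|\hat y(t_n)-\iota\|_k\le\vartheta\sum_{i<n}\ell_i .
$$

This is true for $n=0$. The right-hand side is smaller than $r_*/2\le r_n$. By Proposition 4.7, the solution continues through $P_n$, and the same inequality holds for $n+1$. In between, $\hat y$ moves by at most $r_*-r_n\le2\Lambda_2\vartheta$. Thus $y$ is global, and

$$
\sup_{t\ge0}\|\hat y(t)-\iota\|_k\le(1+2\Lambda_2)\Lambda_1\frac{C_0}K .
$$

Formula (3.2) now gives the global classical solution. Since $H^k\subset C^{j+1}(\overline Z)$, we obtain (5.1). Moreover,

$$
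f^\alpha\big(t,\cdot\,,R^\alpha(Kt)\,\cdot\big)=\mathring f^\alpha\circ\hat y^\alpha(Kt)^{-1}.
$$

This gives the first estimate in (5.2), and integration over $v$ gives the second one. ∎

**Corollary 5.2** (Confinement in a prescribed region). *In the setting of Theorem 5.1, suppose that $\operatorname{supp}\mathring f^\alpha\subset\Omega_x^\alpha\times\Omega_v^\alpha$, where $\Omega_x^\alpha\subset\mathcal O$ is open and $\Omega_v^\alpha$ is an open ball centered at the origin. Then, for all sufficiently large $K$,*

$$
\operatorname{supp}f^\alpha(t)\subset\Omega_x^\alpha\times\Omega_v^\alpha\quad\text{for all }t\ge0,
\qquad |B|\le K,\qquad|\partial_tB|\le K^2 .
$$

*Proof.* This follows from (5.1), since the supports of the data are compact and $R^\alpha$ preserves $|v|$. ∎

**Remark 5.3.** The scaled system of [3] takes the form (1.1) after the substitution $v\mapsto\mu_x^\pm v$. For smooth data with $(d_x,d_v)=(2,3)$, Corollary 5.2 thus gives a spatially uniform confining field for every horizon $T$. It is admissible in the sense of [3] as soon as the box constraints allow $|\partial_tB|\le K^2$, a condition independent of $T$. Its squared $H^1$-norm grows at most linearly in $T$.

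In case (T), the field is the sum of a uniform axial field and an azimuthal field. It is divergence free, though not curl free. Multiplying its azimuthal part by a radial cutoff near the axis makes it smooth on $\mathbb R^3$ and does not change the solution.

**Remark 5.4.** The order $1/K$ in (5.1) is optimal among all fields with $|B|\le K$. Indeed, neither $B$ nor $g$ changes $|V|$. So the support and $E_f$ remain bounded on a short time interval independent of $B$, and there $|V(t)-v|\le CKt$ for $K\ge1$. A particle with $v_1\ne0$ has therefore moved by at least $c/K$ at some time of order $1/K$.

**Remark 5.5.** The constant field $B=Ke_3$ does not have the property of Corollary 5.2, however large $K$ is. Let $d_x=2$ in case (P). Place ions $f^+\ge0$ and electrons $f^-\ge0$, both nontrivial, in two discs whose closures lie strictly on opposite sides of the line $x_1=0$. Then

$$
\frac d{dt}\int\Big(\frac{v_1}{\kappa_+}-Kx_2\Big)f^+\,dz=\int (E_f)_1\,f^+\,dz .
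$$

The field of the ions does not contribute to the right-hand side. As long as both species remain in their discs, the right-hand side thus has a fixed sign and modulus at least $c>0$. During this time the potential energy is bounded below, so $\int|v|f^+\,dz$ is bounded by conservation of energy. Hence $ct\le C(1+K)$, and some particle leaves its disc by a time of order $1+K$.
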